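# A short proof of the formulas for the stability radius of a Pareto optimal solution to a vector integer problem with fixed surcharges in the $l_1$ and $l_\infty$ metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emelichev, Karelkina and Kuzmin found the $l_1$ and $l_\infty$ stability radii of an efficient solution to a vector integer programming problem with fixed surcharges and a finite feasible set. We derive both formulas from one observation: when the parameters run through a ball, the difference between the criterion vectors of two solutions also runs through a ball. The radius is then read off from the distance between the centre of this ball and the nonpositive orthant. The proof uses no Hölder-type inequality and constructs no perturbing matrix.

**AMS Mathematics Subject Classification:** 90C10, 90C29, 90C31.

**Keywords and phrases:** vector integer programming, fixed surcharges, efficient solution, stability radius, linear image of a ball.

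## 1 Introduction

The coefficients of a discrete optimization model are seldom known exactly, so one wants to know how large an error an optimal solution can tolerate. This threshold is called its stability radius. For scalar problems see Sotskov, Leontev and Gordeev [1], and for vector Boolean problems see Emelichev and Podkopaev [2].

For vector integer problems with fixed surcharges, Emelichev, Karelkina and Kuzmin [3] computed the radius of an efficient solution in the $l_1$ and $l_\infty$ metrics. They prove a lower and an upper bound for each metric, using five lemmas and two explicit perturbations.

The closest later work is that of Emelichev and Kuz'min [4]. Using the Minkowski–Mahler inequality, they obtain a formula for vector integer linear problems with a monotone norm, in particular a Hölder norm. Fixed surcharges fit that setting once the number of variables is doubled. (Our account of [4] is based on its abstract.) A recent short proof for scalar Boolean problems is given by Friedlander [5, Lemma 2.2]. It has the same plan as [3]: Hölder's inequality gives the lower bound, and a slightly enlarged extremal perturbation gives the upper bound.

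Our aim is to prove the whole theorem of [3] without either half of this plan. The unit ball of $l_1$ is a convex hull of segments, and the unit ball of $l_\infty$ is a sum of segments. Linear maps respect both operations, so the effect of all admissible perturbations can be computed at once, as an equality of sets. One chain of equivalences then gives the radius in both metrics, including the case of zero radius.

The formulas are due to [3], as is the linearization of the criteria used below. The set equality in our lemma is also of a known kind: it underlies the backward error formulas of Oettli and Prager [6] and of Rigal and Gaches [7], and related identities are used in robust regression [8]. Linear images of cubes and cross-polytopes are standard objects of convex geometry. Our contribution is only the short derivation of the theorem from these elementary ideas. No result from the literature is assumed.

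## 2 Basic definitions and properties

Let $m,n\ge 1$ and $N_m=\{1,\dots,m\}$, and let $X\subset\mathbf Z^n_+$ be a finite set with $|X|>1$. For $x\in X$ put $\tilde x_j=1$ if $x_j>0$ and $\tilde x_j=0$ if $x_j=0$. Given $C,D\in\mathbf R^{m\times n}$, the vector criterion with fixed surcharges is

$$f(x)=Cx+D\tilde x\to\min_{x\in X}.$$

Write $K=\{y\in\mathbf R^m: y_i\le 0,\ i\in N_m\}$. A solution $x'$ *dominates* $x$ if $f(x')-f(x)\in K\setminus\{0\}$. The undominated solutions are called *efficient* and form the Pareto set $P^m(C,D)$.

For $k\in\{1,\infty\}$, let $\|\cdot\|_k$ be the $l_k$ norm, taken entrywise for matrices. Put $1^*=\infty$ and $\infty^*=1$. We treat a perturbing pair $(C',D')$ as a single $m\times 2n$ matrix $A'=[C'\ D']$ and set

$$\Omega_k(\varepsilon)=\{A'\in\mathbf R^{m\times 2n}:\|A'\|_k<\varepsilon\}.$$

These are the perturbation sets of [3], because $\|A'\|_1=\|C'\|_1+\|D'\|_1$ and $\|A'\|_\infty=\max\{\|C'\|_\infty,\|D'\|_\infty\}$. For an efficient solution $x$ let

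$$\Xi(x)=\{\varepsilon>0: x\in P^m(C+C',D+D')\ \text{ for all }[C'\ D']\in\Omega_k(\varepsilon)\}.$$

The *stability radius* $\rho^m(x,C,D)$ in the metric $l_k$ is $\sup\Xi(x)$, or $0$ if $\Xi(x)$ is empty.

With two distinct solutions $x,x'$ we associate the vectors

$$z=z(x,x')=\begin{pmatrix}x'-x\\ \tilde x'-\tilde x\end{pmatrix}\ne 0,\qquad g=g(x,x')=f(x')-f(x)=[C\ D]\,z.$$

Thus a perturbation $A'$ replaces $g$ by $g+A'z$. We write $g^+$ for the vector with components $g_i^+=\max\{0,g_i\}$.

**Property 1.** $\|z\|_1=\|x-x'\|_1+\|\tilde x-\tilde x'\|_1$ *and* $\|z\|_\infty=\|x-x'\|_\infty$.

The first equality is immediate. The second holds because $x\neq x'$ are integer vectors, so $\|\tilde x-\tilde x'\|_\infty\le 1\le\|x-x'\|_\infty$.

**Property 2.** *The open $l_k$ ball with centre $g\in\mathbf R^m$ and radius $r>0$ meets $K\setminus\{0\}$ if and only if $\|g^+\|_k<r$.*

Indeed, every $y\in K$ satisfies $|g_i-y_i|\ge g_i^+$ for all $i$, with equality at $y=g-g^+\in K$. So the distance from $g$ to $K$ is $\|g^+\|_k$. Deleting the origin changes nothing, since an open ball containing $0$ also contains other points of $K$.

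## 3 Lemma

**Lemma.** *Let $k\in\{1,\infty\}$, $\varepsilon>0$ and $z\in\mathbf R^{2n}\setminus\{0\}$. Then*

$$\{A'z: A'\in\Omega_k(\varepsilon)\}=\{y\in\mathbf R^m:\|y\|_k<\varepsilon\|z\|_{k^*}\}.$$

**Proof.** In any coordinate space, consider the segments $[-e,e]$, where $e$ runs through the standard basis. Their convex hull is the closed unit ball of $l_1$, and their Minkowski sum is the closed unit ball of $l_\infty$.

Let $T_1,\dots,T_m$ be these segments in $\mathbf R^m$. The map $A'\mapsto A'z$ sends the segment of the matrix entry $(i,j)$ onto $|z_j|T_i$. Being linear, it commutes with convex hulls and sums. Hence the image of the closed unit ball is

$$\operatorname{conv}\bigcup_{i,j}|z_j|T_i=\Big(\max_j|z_j|\Big)\operatorname{conv}\bigcup_iT_i\qquad(k=1),$$

$$\sum_{i,j}|z_j|T_i=\Big(\sum_j|z_j|\Big)\sum_iT_i\qquad(k=\infty).$$

In both cases this is the closed $l_k$ ball of radius $\|z\|_{k^*}$ about $0$. Multiply by $t$ and take the union over $0\le t<\varepsilon$. ∎

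## 4 Formulas for the stability radius

**Theorem** (Emelichev, Karelkina and Kuzmin [3]). *In the setting of Section 2, for every $m\ge1$ and every $x\in P^m(C,D)$,*

$$\rho^m(x,C,D)=\min_{x'\in X\setminus\{x\}}\begin{cases}\displaystyle\sum_{i\in N_m}\frac{g_i^+(x,x')}{\|x-x'\|_\infty}&\text{in the metric }l_1,\\[3ex] \displaystyle\max_{i\in N_m}\frac{g_i(x,x')}{\|x-x'\|_1+\|\tilde x-\tilde x'\|_1}&\text{in the metric }l_\infty.\end{cases}\tag{1}$$

**Proof.** Let $\varepsilon>0$. By the lemma, for each $x'\ne x$ the vectors $g+A'z$ with $A'\in\Omega_k(\varepsilon)$ fill exactly the open ball with centre $g$ and radius $\varepsilon\|z\|_{k^*}$. The definition of dominance and Property 2 therefore give

$$\begin{aligned}\varepsilon\in\Xi(x)&\iff\text{for every }x'\ne x\text{ this ball misses }K\setminus\{0\}\\ &\iff\text{for every }x'\ne x,\quad\varepsilon\|z\|_{k^*}\le\|g^+\|_k.\end{aligned}$$

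Consequently

$$\rho^m(x,C,D)=\min_{x'\in X\setminus\{x\}}\frac{\|g^+(x,x')\|_k}{\|z(x,x')\|_{k^*}},\tag{2}$$

where $\Xi(x)$ is empty exactly when the minimum is $0$.

This is (1). The denominators agree by Property 1. The numerators are $\|g^+\|_1=\sum_i g_i^+$ and $\|g^+\|_\infty=\max_i g_i$, the latter because efficiency of $x$ implies $\max_i g_i\ge0$. ∎

## 5 Corollaries

The results of [3] on quasistability follow in either metric. The *quasistability radius* $\rho_1^m(C,D)$ is the supremum of $\bigcap_x\Xi(x)$, and the *strong quasistability radius* $\rho_2^m(C,D)$ is the supremum of $\bigcup_x\Xi(x)$. Here $x$ runs through $P^m(C,D)$, and $\sup\emptyset=0$. The proof above shows that $\Xi(x)$ is the interval $(0,\rho^m(x,C,D)]$, which gives the first corollary.

**Corollary 1** [3]. *With $\rho^m(x,C,D)$ given by (1),*

$$\rho_1^m(C,D)=\min_{x\in P^m(C,D)}\rho^m(x,C,D),\qquad\rho_2^m(C,D)=\max_{x\in P^m(C,D)}\rho^m(x,C,D).$$

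A solution $x$ is *strictly efficient* if $g(x,x')\notin K$, that is $g^+(x,x')\ne0$, for all $x'\ne x$. By (2), these are exactly the efficient solutions of positive radius.

**Corollary 2** [3]. *The radius $\rho_1^m(C,D)$ is positive if and only if all efficient solutions are strictly efficient. The radius $\rho_2^m(C,D)$ is positive if and only if at least one of them is.*

## 6 Example

Take $m=n=2$ and $X=\{x,x'\}$, where $x=(1,0)^T$, $x'=(0,2)^T$, and let

$$C=\begin{bmatrix}1&2\\1&1\end{bmatrix},\qquad D=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

Then $z=(-1,2,-1,1)^T$ and $g=(3,1)^T$, so $x$ is efficient.

In the metric $l_1$, perturbations from $\Omega_1(\varepsilon)$ move $g$ over the diamond $|y_1-3|+|y_2-1|<2\varepsilon$. It misses $K\setminus\{0\}$ exactly when $2\varepsilon\le4$, so the stability radius of $x$ is $2$.

In the metric $l_\infty$, the vector $g$ moves over the square $\max\{|y_1-3|,|y_2-1|\}<5\varepsilon$. It misses $K\setminus\{0\}$ exactly when $5\varepsilon\le3$, so the radius is $3/5$.
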